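# Augmenting Edge-Connectivity over the Entire Range with $2n-3$ Cycles in $O(m\log\log n+n\log n)$ Time

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $G$ be an undirected graph with $n$ vertices, $m$ edges and nonnegative real edge weights, and let $G^*(k)$ be a $k$-edge-connected graph obtained from $G$ by adding real weights of minimum total amount. Nagamochi and Ibaraki described such graphs for all $k$ by $O(n\log n)$ weighted cycles, which they computed in $O(mn+n^2\log n)$ time. This paper shows that $2n-3$ cycles suffice, and that for every $n$ some graph requires this many. The cycles can be stored in $O(n)$ space and computed deterministically in $O(m\log\log n+n\log n)$ time with unit-cost real arithmetic. The main step finds all extreme sets of $G$ within the same time, using a recent linear-time algorithm for near-minimum cuts as a subroutine.

## 1 Introduction

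Let $G=(V,E,c_G)$ be an undirected graph with $n=|V|\ge2$ vertices, $m=|E|$ edges and nonnegative real weights $c_G$. The input is simple, but graphs derived from it may have parallel edges. The symbol $\subset$ means proper inclusion. A *cut* is a set $X$ with $\emptyset\ne X\subset V$. We write $\delta(X)$ for the set of edges with exactly one end in $X$, and $d_G(X)$, or $d(X)$, for their total weight, the *size* of $X$. The least size of a cut is the *edge-connectivity* $\lambda_G(V)$, and $G$ is *$k$-edge-connected* if $\lambda_G(V)\ge k$. A cut $X$ is *extreme* if $d(Y)>d(X)$ whenever $\emptyset\ne Y\subset X$.

In the *edge-connectivity augmentation problem* we may add nonnegative real weight between any pairs of vertices, and we must make $G$ $k$-edge-connected. Let $\Lambda_G(k)$ be the least total weight needed, and let $G^*(k)$ denote an optimally augmented graph. Consider a sequence

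$$\Pi=\{(C_i,[\lambda_{i-1},\lambda_i])\mid i=1,\dots,p\},\qquad \lambda_G(V)=\lambda_0<\lambda_1<\dots<\lambda_p=+\infty,$$

where each $C_i$ is a cycle on two or more distinct vertices of $V$. A cycle on two vertices consists of two parallel edges. We call $\Pi$ a *cycle representation* if, for every $k\ge\lambda_0$, an optimal graph $G^*(k)$ results from adding weight $(\min\{k,\lambda_i\}-\lambda_{i-1})/2$ to every edge of every $C_i$ with $\lambda_{i-1}<k$.

The version with integer weights and one target $k$ was first solved in polynomial time by Watanabe and Nakamura [21]. Cai and Sun [6] and Frank [10] solved it by edge splitting. Naor, Gusfield and Martel [18] used extreme sets to construct nested optimal solutions for successive integer targets (see also [9]). Benczúr [2] showed that the successive edge sets fall into $O(n)$ groups of essentially equal sets. For real weights, Nagamochi and Ibaraki proved the following.

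**Theorem 1** [17] *Every graph has a cycle representation with $p\le 8n\log n$, and one can be computed in $O(mn+n^2\log n)$ time.* □

Later speed-ups concern a single target and depend on finding the extreme sets. Benczúr and Karger [3] gave a randomized $\tilde O(n^2)$ time algorithm. For polynomially bounded integer weights, Cen, Li and Panigrahi [7, 8] reached $\tilde O(m)$ time with a Monte Carlo algorithm, whose hidden factor is a product of several logarithms. Deterministically, the extreme sets can be found in $O(mn+n^2\log n)$ time [15]. For polynomially bounded integer weights they can also be read from a Gomory–Hu tree [18], which now takes $m^{1+o(1)}$ time [1].

This paper determines the worst-case number of cycles exactly, and brings the time for the entire range close to linear. We count an arithmetic operation or comparison on reals, and a word operation on $O(\log n)$-bit indices, as one step.

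**Theorem 2** *Let $G$ have nonnegative real weights.*

(i) *$G$ has a cycle representation with $p\le 2n-3$. It can be stored as fewer than $8n$ triples $(u,v,[\alpha,\beta))$, so that $G^*(k)$ is obtained by adding weight $(\min\{k,\beta\}-\alpha)/2$ to $(u,v)$ for each triple with $\alpha<k$.*

(ii) *These triples can be computed deterministically in $O(m\log\log n+n\log n)$ time.*

(iii) *For every $n\ge2$ there is a weighted path on $n$ vertices all of whose cycle representations have $p\ge 2n-3$.*

**Theorem 3** *The extreme sets of a graph with nonnegative real weights, together with their sizes, can be computed deterministically in $O(m\log\log n+n\log n)$ time.*

The time in Theorem 2 is smaller than that in Theorem 1 by a factor of $\Omega(n/\log\log n)$. To our knowledge it is also below all earlier bounds, randomized ones included, for a single target or for the extreme sets alone. A linear number of cycles is suggested by the integer case [2], where solutions with $O(n)$ distinct edges are also known [7]. The new point in (i) and (iii) is the exact bound for real weights.

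The time bounds use a result on near-minimum cuts from the recent preprints [12, 19], stated below as Theorem 4. Either preprint suffices. Parts (i) and (iii) of Theorem 2 do not depend on them.

## 2 Preliminaries

An edge lies *inside* $X$ if both its ends are in $X$. A cut $Z$ *splits* $X$ if $X\cap Z\neq\emptyset\ne X-Z$. We write $d(X,Y)$ for the weight between disjoint sets $X$ and $Y$. A set $X$ with $|X|\ge2$ is *$\tau$-strong* if the induced subgraph $G[X]$ is $\tau$-edge-connected. All $X,Y\subseteq V$ satisfy

$$d(X)+d(Y)\ge d(X-Y)+d(Y-X).\tag{1}$$

The next lemma collects known properties of extreme sets (see [3, 18]).

**Lemma 1**

(i) *Every cut $Z$ contains an extreme set $X$ with $d(X)\le d(Z)$.*

(ii) *The extreme sets form a laminar family.*

(iii) *If $X$ is extreme and $\emptyset\ne Y\subset X$, then $d(Y,X-Y)>d(X)/2$. In particular, $G[X]$ is connected.*

(iv) *If $X$ is extreme and $X\subset W\subseteq V$, then $X$ is extreme in $G[W]$.*

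(v) *No minimum cut splits an extreme set.*

**Proof:** For (i), take an inclusion-minimal set among the nonempty subsets of $Z$ of least size. Part (ii) follows from (1), and (iii) from $2d(Y,X-Y)=d(Y)+d(X-Y)-d(X)$. For (iv), passing to $G[W]$ lowers $d(X)$ at least as much as it lowers $d(Y)$ for any $Y\subset X$.

For (v), suppose that a minimum cut $Z$ splits an extreme set $X$. Complementing $Z$ if necessary, we may assume $Z-X\ne\emptyset$. Then $d(Z-X)\ge d(Z)$, so (1) gives $d(X-Z)\le d(X)$, a contradiction. □

**Theorem 4** [12, 19] *There are positive integers $J$ and $K$ with the following property. Given a graph with nonnegative real weights and edge-connectivity $\lambda>0$, a deterministic linear-time algorithm finds a minimum cut and $K$ circular orders of the vertices, such that every cut of size at most $(1+1/J)\lambda$ is consecutive in one of the orders.* □

Gholami, Hajiaghayi and Mittal [12, Theorems 2 and 4] prove this with $J=10^9$. The results of Sun [19, Theorems 1.2 and 1.4] allow $J=8$ and $K=2$.

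We store a laminar family as a rooted forest. After linear preprocessing, lowest common ancestor (LCA) and level ancestor queries take constant time [5, 13]. The sizes of all members can be found in linear time: place $c_G(e)$ at both ends of each edge $e$ and $-2c_G(e)$ at their LCA, and sum over subtrees.

Let $\varphi$ be a labeling of the edges of a connected graph by numbers. The components of the graphs $(V,\{e\mid\varphi(e)\ge t\})$ over all $t$, together with the singletons, form a laminar family, the *threshold forest* of $\varphi$. It is obtained in $O(m+n\log n)$ time by finding a maximum spanning tree [11] and sorting its edges. The *closure* $\bar\varphi(e)$ is the largest $t$ for which the ends of $e$ lie in one component, and is read off at an LCA. We call $\varphi$ *closed* if $\bar\varphi=\varphi$.

For a closed integer labeling and a constant $h$, the *window* $G\langle i\rangle$ is obtained by contracting the edges with label above $i$, deleting those with label below $i-h$, and discarding isolated vertices. It has no loops. The *rank* of a graph is the number of edges in a spanning forest. A graph without isolated vertices has at most twice as many vertices as its rank.

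**Lemma 2** *Suppose that the labels lie in $\{0,\dots,N-1\}$ with $N=O(n\log n)$. Then the windows $G\langle0\rangle,\dots,G\langle N-1\rangle$ have $O(m)$ edges and rank $O(n)$ in total. They can be built in $O(m+n\log n)$ time, together with the size in $G$ of the set that each window vertex represents.*

**Proof:** Each edge occurs in at most $h+1$ windows. If $r_i$ is the rank of the edges with label at least $i$, then $G\langle i\rangle$ has rank $r_{i-h}-r_{i+1}$. These numbers sum to at most $(h+1)n$.

To build the windows, insert the edges in decreasing order of label. Maintain the components by renaming the smaller one at each union, so that a lookup takes constant time. Every window vertex is a member of the threshold forest, so its size is available. □

## 3 Computing All Extreme Sets

In this section $G$ is connected and its weights are positive. This loses nothing. After zero-weight edges are deleted, Lemma 1(iii) shows that the extreme sets of a disconnected graph are its components and the extreme sets of those components.

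As in [8], we find the extreme sets in stages of increasing size. We first give each edge a level, which confines it to a constant number of stages. We then show that a stage takes time linear in its number of edges, apart from a logarithmic cost per vertex.

### 3.1 Levels of edges

Let $T$ be a maximum spanning tree of $G$, and let $\bar c$ be the closure of $c_G$. Thus $\bar c(e)$ is the weight of a lightest edge $f$ on the path of $T$ between the ends of $e$. Every cut $Z$ with $e\in\delta(Z)$ has size at least $\bar c(e)$, and the fundamental cut of $f$ is such a cut with size at most $m\bar c(e)$. Also, the largest weight in any $\delta(Z)$ is attained by an edge of $T$. Hence all cut sizes lie in

$$S=\bigcup_{f\in T}[c_G(f),\,m\,c_G(f)].$$

This use of $T$ to handle unbounded weights follows [4].

Put $L=\lceil\log_2m\rceil+1$. Let $\sigma_0=\min S$, and let $\sigma_{j+1}$ be the least element of $S$ that is at least $2^L\sigma_j$, as long as one exists. Each interval in the definition of $S$ contains at most one $\sigma_j$, so there are fewer than $n$ of them. Define the *thresholds* of *block* $j$ by $\tau_{jL+r}=2^r\sigma_j$ for $0\le r<L$. This gives $N=O(n\log n)$ thresholds, computable in $O(m+n\log n)$ time, such that

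$$\tau_{i+1}\ge2\tau_i,\qquad\text{and every cut size lies in some }[\tau_i,2\tau_i).\tag{2}$$

The following lemma treats one threshold. Its proof is in the Appendix.

**Lemma 3** *Let $H$ be a loopless graph with $n'\le n$ vertices and $m'$ edges, listed in order of their nonnegative weights, and let $\tau>0$. In $O(m'+n'\log^*n)$ time one can partition the vertices into classes so that* (a) *no cut of size less than $\tau$ splits a class, and* (b) *every $20\tau$-strong set lies in one class.*

**Lemma 4** *In $O(m\log\log n+n\log n)$ time one can compute a closed labeling $\ell:E\to\{0,\dots,N-1\}$, the* level, *such that:*

(L1) *if $e\in\delta(Z)$, then $d(Z)\ge\tau_{\ell(e)}$;*

(L2) *if $e$ lies inside an extreme set $X$ with $d(X)\ge\tau_i$, then $\ell(e)\ge i-7$.*

**Proof:** We establish (L1) and the following property:

(L2′) if $e$ lies inside a $41\tau_i$-strong set, then $\ell(e)\ge i$.

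This implies (L2). Indeed, for $i\ge 7$ the set $X$ is $(\tau_i/2)$-strong by Lemma 1(iii), and $\tau_i/2\ge64\tau_{i-7}$. Taking the closure at the end preserves both (L1) and (L2′).

Let $j(e)$ be the block with $\sigma_{j(e)}\le\bar c(e)<2^L\sigma_{j(e)}$. Initially set $\ell(e)=j(e)L$, which satisfies (L1). The labeling $j(\cdot)$ is closed, and we build its windows with $h=1$.

Fix a block $j$ and its window. Round each weight down to the nearest of the numbers $0$ and $2^r\sigma_j$, $-L\le r\le L+4$. Binary search and bucket sort do this, and order the edges by rounded weight, in $O(\log L)$ time per edge and $O(L)$ further time.

For a threshold $\tau$ of the block, an edge set of weight at least $41\tau$ has rounded weight at least $20\tau$. This is clear if one of its edges is rounded to the largest value. Otherwise the edges rounded to $0$ weigh less than $m2^{-L}\sigma_j\le\tau$ in total, and every other edge keeps at least half its weight.

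Apply the following procedure to the rounded window and the set of indices of block $j$.

**Procedure LEVEL$(H,I)$**

1. Discard the isolated vertices of $H$. Return if $I$ is empty or $H$ has no edge.
2. Let $i$ be a median of $I$. Apply Lemma 3 to $H$ and $\tau_i$, and let $F$ be the set of edges that lie inside classes.
3. Set $\ell(e):=\max\{\ell(e),i\}$ for all $e\in F$.
4. Call LEVEL on $H$ with the edges outside $F$ deleted and the indices of $I$ above $i$. Call LEVEL on $H$ with $F$ contracted and the indices of $I$ below $i$.

No loops arise. We claim that in every call, and for every $i\in I$:

(A) each edge contracted in forming $H$ from $G$ has level at least $i$, and belongs to no $\delta(Z)$ with $d_G(Z)<\tau_i$;

(B) no edge deleted in forming $H$ lies inside a $41\tau_i$-strong set of $G$.

In the first call, a contracted edge has level at least $(j+1)L$, which gives (A). A deleted edge $e$ has $\bar c(e)<\sigma_{j-1}$, so it crosses a cut of size less than $m\sigma_{j-1}<\sigma_j$. This gives (B).

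Now consider a call satisfying (A) and (B), with median $i$. By (A), a cut of $G$ of size less than $\tau_i$ induces a vertex set of $H$ of size less than $\tau_i$. By Lemma 3(a), no edge of $F$ crosses it. Hence step 3 preserves (L1), and (A) holds in the second recursive call.

By (B), the image in $H$ of a $41\tau_i$-strong set $X$ of $G$ is a single vertex or a $20\tau_i$-strong set. By Lemma 3(b), every edge inside $X$ is therefore already contracted or belongs to $F$. This gives (L2′) for $i$. It also gives (B) in the first recursive call, since a set that is strong for a larger threshold is $41\tau_i$-strong. The other two conditions are inherited. If $H$ has no edge, (A) and (B) directly give (L2′) for all $i\in I$.

The two recursive calls partition the edges of $H$, keeping their order, and their ranks sum to the rank of $H$. By Lemma 2, all calls at one depth, over all blocks, involve $O(m)$ edges and $O(n)$ vertices. The depth is $O(\log L)=O(\log\log n)$. The calls therefore take $O((m+n\log^*n)\log\log n)$ time, which is within the stated bound. □

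### 3.2 Extreme sets of nearly minimum size

In this subsection $H$ is a graph and $W$ is a set of $q\ge2$ of its vertices. We are given the $m_W$ edges of $H[W]$ and the sizes $d_H(u)$ for $u\in W$. These determine the size $d=d_H$ of every subset of $W$.

**Lemma 5** *Given an order $u_1,\dots,u_q$ of $W$, one can find in $O(m_W+q\log q)$ time a laminar family of intervals that includes every extreme set of $H$ that is an interval of this order.*

**Proof:** Write $[i,j]=\{u_i,\dots,u_j\}$. We report all singletons, and scan $j=1,\dots,q$ with a stack of indices. After step $j$, each index $i$ on the stack has the value

$$y_i=d([i,j])-\min_{i\le b\le j}d([i,b]).$$

Step $j$ first adds $d(u_j)-2d(u_j,[i,j-1])$ to every $y_i$. If no value is negative, it pushes $j$ with $y_j=0$. Otherwise let $i^*$ be the least index with a negative value. The step reports $[i,j]$ for every stack index $i\ge i^*$, pops all indices above $i^*$, and sets $y_{i^*}=0$. In this case $j$ is not pushed.

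After such a step, later steps report only left ends that are at most $i^*$ or greater than $j$. So the reported family is laminar, and it has $O(q)$ members.

Let $X=[a,b]$ be extreme with $a<b$. Suppose that $a$ is popped, or is not pushed, at a step $j$ with $a\le j<b$. Then $i^*<a$ and $d([i^*,j])<d([i^*,a-1])$. Applying (1) to $[i^*,j]$ and $X$ gives $d([j+1,b])<d(X)$, a contradiction. So $a$ is on the stack at step $b$. Its value then becomes negative, because $X$ is extreme, and $X$ is reported.

For the implementation we store differences, as in the search for lightest intervals in [19]. An edge $(u_a,u_j)$ with $a<j$ subtracts twice its weight from the values $y_i$ with $i\le a$. Hence, once $y_i<y_{i'}$ for stack indices $i<i'$, this inequality persists until $i'$ is popped, and $i'$ never becomes $i^*$. We stop tracking the value of such an $i'$.

The tracked values are nonincreasing along the stack. We store the last value and the differences between consecutive values. Adding $d(u_j)$ changes only the last value. An edge $(u_a,u_j)$ changes one stored number, at the last tracked index not exceeding $a$. While the difference there is negative, we stop tracking the next index. Negative values occur at the end of the list, so $i^*$ is found by walking back over indices that are then popped.

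Finally, the tracked indices divide $1,\dots,j$ into consecutive groups, which only merge or grow at the right end. Renaming the smaller group at each merge costs $O(q\log q)$ in total, and allows the last tracked index not exceeding $a$ to be found in constant time. □

**Lemma 6** *Suppose that $H[W]$ is connected, and that every nonempty proper subset of $W$ has size at least $t>0$. Let $t'\le(1+1/J)t$. In $O(m_W+q\log q)$ time one can find, for every edge $e$ of $H[W]$,*

$$\min\{d(X)\mid X\subset W\text{ is extreme in }H,\ d(X)<t',\ e\in\delta(X)\},$$

*or determine that no such $X$ exists.*

**Proof:** Find a minimum cut of $H[W]$, with sides $W_1$ and $W_2$. By Lemma 1(iv) and (v), every extreme set $X\subset W$ lies in one side.

For $a=1,2$, contract all vertices of $H$ outside $W_a$ into a vertex $s$. The resulting graph can be built from the given data. It is $t$-edge-connected, because $W_a\subset W$. Apply Theorem 4 to it and open each circular order at $s$. Concatenating corresponding orders of $W_1$ and $W_2$ gives $K$ orders of $W$. Every extreme set $X\subset W$ with $d(X)<t'$ is an interval in one of them.

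Lemma 5 now gives $K$ laminar families. Add $W$ to each as its root, and compute the sizes of all members. Call a member other than $W$ a *candidate* if its size is less than $t'$. By Lemma 1(i), a candidate $X$ is extreme if and only if no candidate $Y\subset X$ has $d(Y)\le d(X)$.

We test this for each ordered pair of families, including a family paired with itself. For each member $Y\neq W$ of the first family, find the least member of the second that contains $Y$. It is the LCA of the members found for the children of $Y$. If it has the same cardinality as $Y$, pass to its parent. Record $d(Y)$ there, and propagate minima toward the root. All tests together take $O(q)$ time.

In each family retain only the root, the singletons and the extreme candidates. Below the root, sizes now decrease as we ascend. So the least size of a retained set crossed by $(u,v)$ is attained at one of the two children of the LCA of $u$ and $v$ that contain $u$ or $v$. Take the minimum over the families and compare it with $t'$. □

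### 3.3 Algorithm EXTREME

The algorithm computes a label $\rho(e)$ for each edge so that every extreme set $X$ satisfies

$$\rho(e)\le d(X)\ \text{ for }e\in\delta(X),\qquad\rho(e)>d(X)\ \text{ for }e\text{ inside }X.\tag{3}$$

Let $H_i$ be $G$ with all edges of level above $i$ contracted. We identify a vertex set of $H_i$ with the subset of $V$ that it represents.

**Algorithm EXTREME**

1. Compute the levels and their windows $G\langle i\rangle$ with $h=7$. All edges are initially *unlabeled*, that is, $\rho$ is undefined.
2. For $i=0,\dots,N-1$, do (a) and then (b).
   - (a) For $j=0,\dots,J-1$, perform a *stage* with $t=(1+j/J)\tau_i$ and $t'=t+\tau_i/J$. For each component $W$, with at least two vertices, of the unlabeled edges of $G\langle i\rangle$, apply Lemma 6 to $H_i,W,t,t'$. For each unlabeled edge $e$ that receives a value, set $\rho(e)$ to that value.
   - (b) Set $\rho(e):=2\tau_i$ for every unlabeled edge of level $i-7$.
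3. Set $\rho(e):=+\infty$ for all remaining edges, and build the threshold forest of $\rho$.
4. Output each member $X\ne V$ of this forest whose size is less than the sizes of all members properly contained in $X$.

Because $\ell$ is closed, every edge of $H_i[W]$ occurs in $G\langle i\rangle$. So the data needed by Lemma 6 are available.

**Lemma 7** *Every application of Lemma 6 satisfies its hypotheses, and the resulting labels satisfy* (3).

**Proof:** By (L1) and (2), no contracted edge of $H_i$ crosses a cut of size less than $2\tau_i$. Hence $G$ and $H_i$ have the same extreme sets of size less than $2\tau_i$.

We use induction on the stages. Assume that when a stage $[t,t')$ starts,

- the first condition of (3) holds for all extreme sets of size less than $t$, and
- every label assigned so far satisfies the second condition of (3).

Note that all labels assigned so far are at most $t$.

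A component $W$ is connected by unlabeled and contracted edges, so no extreme set of size less than $t$ splits it. By Lemma 1(i), all its nonempty proper subsets have size at least $t$. Also $t'\le(1+1/J)t$. Thus Lemma 6 applies.

Let $X$ be extreme with $t\le d(X)<t'$, and let $e\in\delta(X)$. If $e$ is already labeled, then $\rho(e)\le t\le d(X)$. Otherwise $i-7\le\ell(e)\le i$, by step 2(b) and (L1), so $e$ is an edge of some component $W$. No edge inside $X$ is labeled yet, since its label would have to exceed $d(X)\ge t$. Each such edge is therefore contracted or is an unlabeled edge of $G\langle i\rangle$. As $G[X]$ is connected and $e$ leaves $X$, we have $X\subset W$. The stage then assigns $\rho(e)\le d(X)$.

Next let $e$ be a newly labeled edge inside any extreme set $X$. If it is labeled in a stage, then $\rho(e)=d(Y)$ for an extreme set $Y$ that contains exactly one end of $e$. Laminarity gives $Y\subset X$, so $\rho(e)>d(X)$. If it is labeled in step 2(b), then $\ell(e)=i-7$. Were $d(X)\ge2\tau_i$, (2) would give $d(X)\ge\tau_{i+1}$, contradicting (L2). So again $\rho(e)>d(X)$.

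By (2), every cut size belongs to some stage, so the induction continues and covers all extreme sets. The labels of step 3 trivially satisfy the second condition. □

**Proof of Theorem 3:** By (3) and Lemma 1(iii), an extreme set $X$ is a component of $(V,\{e\mid\rho(e)>d(X)\})$. Hence the threshold forest includes all extreme sets. By Lemma 1(i), step 4 outputs exactly these.

Each window is processed in $J$ stages. By Lemmas 2 and 6, step 2 takes $O(m+n\log n)$ time. Steps 3 and 4 take the same time, and Lemma 4 bounds step 1. □

## 4 Optimal Solutions for All $k$

We now allow $G$ to be disconnected, and assume that its extreme sets and their sizes are known. The maximal extreme sets are the *roots*. The *children* of an extreme set $X$ are the maximal extreme sets properly contained in $X$. Since singletons are extreme, the children partition $X$ when $|X|\ge2$.

Put $\lambda=\lambda_G(V)$. Each side of a minimum cut contains an extreme set of size $\lambda$, and such a set must be a root. So there are at least two roots of size $\lambda$.

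Following [17], we give each vertex a set of ranges, whose total length below $k$ is the degree that the vertex gains in $G^*(k)$. The difference is that we determine in advance how much each vertex must receive from the extreme sets containing it. We then lay out every range once and never move it.

### 4.1 Demand functions

For an extreme set $X$ and $k\ge0$, define

$$g_X(k)=\sum_{Y\text{ a child of }X}f_Y(k),\qquad f_X(k)=\max\{k-d(X),\,g_X(k)\},$$

where an empty sum is $0$. For fixed $k$, this is the usual bottom-up computation of degree demands [3, 7]. Slopes below are right derivatives.

**Lemma 8** *The function $f_X$ is convex and piecewise linear with integer slopes, and it vanishes exactly on $[0,d(X)]$. If $|X|\ge2$, there is a number $b(X)>d(X)$ such that $f_X(k)=k-d(X)$ on $[d(X),b(X)]$, and $f_X=g_X$ has slope at least $2$ on $[b(X),+\infty)$. All $b(X)$ can be computed in $O(n\log n)$ time.*

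**Proof:** We use induction on $|X|$. Singletons are immediate, so let $|X|\ge2$. The children have sizes greater than $d(X)$. Hence the convex function $g_X(k)-k+d(X)$ is zero at $d(X)$ and negative just after it. It tends to $+\infty$, because there are at least two children. It therefore has exactly one further zero $b(X)$, where its slope is a positive integer. The assertions about $f_X$ follow.

Store $f_X(k)=\sum_z\max\{0,k-z\}$ as a meldable heap of its breakpoints $z$ with multiplicities. Meld the heaps of the children, and extract minima until the linear piece of $g_X$ containing $b(X)$ is reached. If the extracted multiplicities sum to $j$, insert $d(X)$ with multiplicity $1$ and $b(X)$ with multiplicity $j-1$. There are $O(n)$ insertions, and hence $O(n)$ heap operations in all. □

For a singleton put $b(X)=+\infty$. Define

$$\theta(X)=\max\{b(X')\mid X'\supset X\text{ extreme}\},\qquad a(X)=\max\{d(X),\theta(X)\},$$

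with $\theta(X)=0$ for a root. We say that $X$ is *active at $k$* if $a(X)\le k<b(X)$. The sets active at $k$ are disjoint, since every extreme proper subset $Y$ of an active set has $\theta(Y)>k$.

### 4.2 Assigning ranges to vertices

A *request* is a pair $(v,z)$ of a vertex and a positive amount.

**Procedure ASSIGN** Process the extreme sets, children before parents, and form a list $Q_X$ of requests for each.

1. If $X=\{v\}$, give $v$ the range $[a(X),+\infty)$. Let $Q_X$ consist of $(v,a(X)-d(X))$ if this amount is positive, and let it be empty otherwise.
2. If $|X|\ge2$, let $Q_X$ be the concatenation of the lists of the children. Put $k:=a(X)$ and repeat the following while $k<b(X)$. Take the first request $(v,z)$, put $z':=\min\{z,b(X)-k\}$, and give $v$ the range $[k,k+z')$. Increase $k$ by $z'$ and decrease $z$ by $z'$. If $z$ becomes $0$, the request is *completed* and is removed.

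We claim that the loop never runs out of requests, and that the final list $Q_X$ has total amount $f_X(\theta(X))$. This is clear for singletons. Otherwise every child has $\theta$-value $\theta'=\max\{\theta(X),b(X)\}$, so the concatenated list has total $g_X(\theta')=f_X(\theta')$. If $\theta(X)\ge b(X)$, the loop is skipped and the claim holds. If $\theta(X)<b(X)$, the total is $b(X)-d(X)$. The loop consumes $b(X)-a(X)$ and leaves $a(X)-d(X)=f_X(\theta(X))$, as claimed.

In particular, the lists of the roots end empty. Each bounded range either completes a request or is the last one issued by a nonsingleton. There are thus fewer than $2n$ bounded ranges and $n$ unbounded ones, and ASSIGN takes $O(n)$ time.

Let $A(k)$ be the set of vertices that have a range containing $k$. It consists of exactly one vertex from each set active at $k$. Let $x_k(v)$ be the total length of the ranges of $v$ within $[0,k]$, and put $x_k(Z)=\sum_{v\in Z}x_k(v)$. The slope of $x_k(Z)$ as a function of $k$ is $|A(k)\cap Z|$.

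**Lemma 9** *Let $X$ be extreme and $k\ge0$.*

(i) *If $k\ge\theta(X)$, then $x_k(X)=f_X(k)$.*

(ii) *If $k<\theta(X)$, then $|A(k)\cap X|\le1$.*

(iii) *Every cut $Z$ satisfies $d(Z)+x_k(Z)\ge k$.*

(iv) *If $X$ is active at $k$, then $x_k(X)=k-d(X)$, and $|A(k')\cap X|\le1$ for all $k'\le k$. Every vertex $v$ with $x_k(v)>0$ lies in a set active at $k$.*

**Proof:** (i) The ranges that proper supersets of $X$ give to vertices of $X$ lie below $\theta(X)$. They use up exactly the list $Q_X$, so their total length is $f_X(\theta(X))$. If $\theta(X)\le k<b(X)$, proper subsets of $X$ contribute nothing yet. Hence

$$x_k(X)=a(X)-d(X)+\max\{0,k-a(X)\}=f_X(k).$$

If $k\ge\max\{\theta(X),b(X)\}$, induction applied to the children gives $x_k(X)=g_X(k)=f_X(k)$.

(ii) Some extreme $X'\supset X$ has $b(X')>k$, so no proper subset of $X'$ is active at $k$. Every active set that meets $X$ thus contains $X'$, and there is at most one such set.

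(iii) By (i), $x_k(X)\ge k-d(X)$ for $k\ge\theta(X)$. By (ii), $x_k(X)-k$ is nonincreasing below $\theta(X)$, so the inequality holds for all $k$. Lemma 1(i) extends it to all cuts.

(iv) The equality follows from (i). The bound on $|A(k')\cap X|$ follows from (ii) when $k'<\theta(X)$. Otherwise it follows from (i), since $f_X$ has slope at most $1$ below $b(X)$.

Finally, let $Y$ be the maximal extreme set containing $v$ with $b(Y)>k$. Then $\theta(Y)\le k$, so $f_Y(k)=x_k(Y)>0$. Thus $d(Y)<k$, and $Y$ is active at $k$. □

### 4.3 The cycles

For $k<\lambda$ the set $A(k)$ is empty. For $k\ge\lambda$ it meets every root of size $\lambda$, by Lemma 9(i), so $|A(k)|\ge2$. Let $\lambda=\lambda_0<\dots<\lambda_{p-1}$ be the points at which $A(k)$ changes, and put $\lambda_p=+\infty$. Let $C_i$ be any cycle on $A(\lambda_{i-1})$, and let $\Pi$ be the resulting sequence.

**Lemma 10** *$p\le2n-3$.*

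**Proof:** Let $\lambda\le k'<k$, and let $X$ be active at $k'$. By Lemmas 8 and 9(i), $|A(k)\cap X|\ge1$, and $|A(k)\cap X|\ge2$ if $k\ge b(X)$. Hence $|A(k)|\ge|A(k')|$, with equality only if the same sets are active at $k$ and $k'$. Since $2\le|A(k)|\le n$, the family of active sets changes at most $n-2$ times after $\lambda$.

At any other change of $A(k)$, a range issued by some set $X$ ends before $b(X)$. A request is completed at that point. Each vertex makes at most one request. Moreover, each root either is a singleton, which makes no request, or completes its last request exactly at its own value $b$. There are at least two roots, so there are at most $n-2$ changes of this kind. Thus $p\le1+2(n-2)$. □

The next lemma corresponds to the fact, proved in [17] by edge splitting, that the order of the vertices on each cycle is immaterial. We give a direct proof.

**Lemma 11** *$\Pi$ is a cycle representation.*

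**Proof:** Let $G_k$ be the graph that $\Pi$ defines for $k\ge\lambda$. Each vertex $v$ gains degree $x_k(v)$. By Lemma 9(iv), the added weight is

$$\frac12\sum_{X\text{ active at }k}(k-d(X)).\tag{4}$$

The active sets are disjoint cuts, so (4) is a lower bound on $\Lambda_G(k)$. It remains to show that $G_k$ is $k$-edge-connected.

Suppose that this fails somewhere. By continuity, there is a largest $k\ge\lambda$ such that it holds throughout $[\lambda,k]$. Choose $k'>k$ so close to $k$ that $A(\cdot)$ is constant on $[k,k']$, and that every cut of $G_k$ of size greater than $k$ has size at least $k'$.

A cut that splits $A(k)$ is crossed at least twice by the current cycle, so its size grows at rate at least $1$ on $[k,k']$. By the maximality of $k$, some cut $Z$ of size $k$ in $G_k$ therefore does not split $A(k)$. After complementing $Z$ if necessary and applying Lemma 1(i) in $G_k$, we may assume that $Z\cap A(k)=\emptyset$ and that $Z$ is extreme in $G_k$.

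Let $X$ be active at $k$. By Lemma 9(iv), no added edge of $G_k$ lies inside $X$, and $d_{G_k}(X)=d(X)+x_k(X)=k$. Thus $X$ is a minimum cut of $G_k$, and by Lemma 1(v) it does not split $Z$. So $Z$ lies in one active set or avoids all of them. In either case Lemma 9(iv) shows that no added edge lies inside $Z$. Consequently

$$d(Z)+x_{k'}(Z)=d(Z)+x_k(Z)=d_{G_k}(Z)=k<k',$$

which contradicts Lemma 9(iii). □

**Proof of Theorem 2(i) and (ii):** Merge adjacent ranges of the same vertex, and sort all endpoints. Sweep over them, keeping $A(k)$ in a circular doubly linked list that serves as the current cycle. At each endpoint perform insertions before deletions.

An insertion creates at most two links, and a deletion creates one. For each link $(u,v)$ record the range $[\alpha,\beta)$ during which it exists, omitting empty ranges. This produces fewer than $2\cdot3n+2n=8n$ triples. Lemmas 10 and 11 give (i). Once the extreme sets are known, the construction takes $O(n\log n)$ time, so Theorem 3 gives (ii). □

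As an example, take the path $v_0v_1v_2v_3$ with weights $3,9,27$. Its nonsingleton extreme sets are $\{v_1,v_2,v_3\}$ and $\{v_2,v_3\}$, with $b$-values $18$ and $54$. The requests are $(v_1,6)$, $(v_2,18)$ and $(v_3,27)$. If they are kept in this order, we obtain five cycles:

| Range | $[3,9]$ | $[9,18]$ | $[18,36]$ | $[36,54]$ | $[54,+\infty]$ |
|---|---|---|---|---|---|
| Cycle | $v_0v_1$ | $v_0v_3$ | $v_0v_1v_2$ | $v_0v_1v_3$ | $v_0v_1v_2v_3$ |

### 4.4 Tightness of the bound

**Proof of Theorem 2(iii):** The case $n=2$ is trivial. Let $r=n-1\ge2$, and take the path $v_0v_1\cdots v_r$ in which $(v_{i-1},v_i)$ has weight $3^i$.

An extreme set is a subpath, by Lemma 1(iii). A subpath $v_a\cdots v_b$ with $a<b<r$ has greater size than $\{v_a\}$. On the other hand, $X_i=\{v_i,\dots,v_r\}$ is extreme for $i\ge1$, with size $3^i$. So the extreme sets are the singletons and the sets $X_i$.

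For $1\le i<r$ we have $d(v_i)=4\cdot3^i$. Downward induction gives $b(X_i)=2\cdot3^{i+1}$, because at this value of $k$,

$$g_{X_i}(k)=(k-4\cdot3^i)+(k-3^{i+1})=k-3^i.$$

Put $I_1=[3,18]$, $I_i=[2\cdot3^i,2\cdot3^{i+1}]$ for $1<i<r$, and $I_r=[2\cdot3^r,+\infty)$. In the interior of $I_i$, the active sets form the partition

$$\mathcal P_i=\{\{v_0\},\dots,\{v_{i-1}\},X_i\}.$$

By (4) and continuity, $2\Lambda_G(k)=\sum_{Y\in\mathcal P_i}(k-d(Y))$ for all $k\in I_i$.

Take any cycle representation. For $k\in I_i$, the vertices of each $Y\in\mathcal P_i$ must gain total degree at least $k-d(Y)$. By optimality they gain exactly this amount. Hence any cycle whose range overlaps $I_i$ in positive length consists of $v_0,\dots,v_{i-1}$ and exactly one vertex of $X_i$.

For $1\le i<r$ and $i\le j\le r$, let $z_{ij}$ be the total length of the part of $I_i$ on which this vertex is $v_j$. Different pairs $(i,j)$ with $z_{ij}>0$ require different cycles, and $I_r$ requires one more.

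Row $i$ of the array $(z_{ij})$ sums to the length of $I_i$, which is $15$ for $i=1$ and $4\cdot3^i$ for $i>1$. For $j<r$, column $j$ sums to the degree gained by $v_j$ at $k=2\cdot3^{j+1}$. Since $\{v_j\}\in\mathcal P_{j+1}$, this is $k-d(v_j)=2\cdot3^j$.

Form the bipartite graph on the $r-1$ rows and $r$ columns whose edges are the pairs with $z_{ij}>0$. If it is disconnected, some component avoids column $r$. The row sums and the column sums of that component have the same total. The column sums are even, so the component does not contain row $1$. Its row set $B$ and column set $B'$ then satisfy

$$\sum_{i\in B}2\cdot3^i=\sum_{j\in B'}3^j.$$

By the uniqueness of ternary expansions both sets are empty, a contradiction. So the bipartite graph is connected and has at least $2r-2$ edges. Hence $p\ge2r-1=2n-3$. □

## 5 Concluding Remarks

We have shown that optimal real-weighted augmentations for all targets are described by $2n-3$ cycles, that this number is best possible, and that a linear-size description can be found in $O(m\log\log n+n\log n)$ time. The function $\Lambda_G$ is obtained at the same time, since its slope is $|A(k)|/2$. For integer weights and integer $k\ge\max\{2,\lambda_G(V)\}$, the optimum of the integer version is $\lceil\Lambda_G(k)\rceil$ [6, 10]. The graphs constructed here need not have integer weights, however.

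The term $n\log n$ is necessary for algorithms that branch only on comparisons and output the cycles in order. Consider a star with two edges of weight $1$ and distinct remaining weights in $(1,2)$. Only singletons are extreme, so each leaf $v$ joins the cycles at $k=d(v)$, and the output sorts the weights. The cycles of this star have total length $\Theta(n^2)$, which is why we store them as triples.

The factor $\log\log n$ arises only in Lemma 4. Given the levels, everything else takes $O(m+n\log n)$ time. We leave open whether the levels can be computed within this bound.

## Appendix: Proof of Lemma 3

We combine the sparse certificates of [16] with repeated contraction, as in [14]. Light edges are postponed so that they are not scanned in every round. Postponing edges by weight is also a feature of [19].

The procedure maintains a partition into classes, each *open* or *closed*. An edge is *waiting*, *in use* or *discarded*. For a class $U$, let $\mu(U)$ be the total weight of waiting edges at $U$, counting an edge once for each of its ends in $U$.

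**Procedure CONTRACT$(H,\tau)$**

Start with singleton classes, all open. Merge the ends of every edge of weight at least $\tau$ and discard these edges. All other edges are waiting. Let $q_0$ be the least power of two that is at least $\max\{n',m',4\}$. For $q=q_0,q_0/2,\dots,4$, perform the following round.

1. While the waiting edges weigh more than $\tau q$ in total, put a heaviest waiting edge in use. Then discard every edge in use that does not join two distinct open classes.
2. If some edge is in use, let $w$ be the weight of the edge most recently put in use, so that $0<w<\tau$. Form a multigraph on the open classes by replacing each edge in use, of weight $c\geq w$, by $\lfloor c/w\rfloor$ unit edges. Partition the unit edges into forests, each a maximal forest among the unit edges not in earlier forests. This takes linear time [16]. Merge the ends of every unit edge outside the first $\lceil\tau/w\rceil$ forests, and discard the edges in use that now lie inside a class.
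3. Close every open class $U$ for which $\mu(U)$ plus the weight of the edges in use at $U$ is less than $20\tau$.

Finally, if two open classes remain and the edges of $H$ between them weigh at least $\tau$, merge them.

We first show that at most $q$ classes are open at the start of round $q$. This holds for $q_0$. Suppose that it holds for $q$. The first $\lceil\tau/w\rceil\le2\tau/w$ forests contain at most $2\tau q/w$ unit edges. An edge still in use after step 2 has all its unit edges in these forests, and $\lfloor c/w\rfloor\ge c/(2w)$. The edges still in use therefore weigh at most $4\tau q$. The quantities tested in step 3 sum to at most $8\tau q+2\tau q$, so at most $q/2$ classes stay open. In particular, at most two are open after the last round.

For (a), consider a unit edge whose ends are merged in step 2. Its ends are connected in each of the first $\lceil\tau/w\rceil$ forests. A cut that separates them and splits no current class thus has size at least $w\lceil\tau/w\rceil\ge\tau$. The initial and final merges are safe for the same reason, so (a) follows by induction.

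For (b), let $X$ be $20\tau$-strong. Every edge between two distinct open classes is waiting or in use. Consider the first time that a class $U$ meeting $X$ is closed. Just before this, all classes meeting $X$ are open. If $X\not\subseteq U$, the edges between $X\cap U$ and $X-U$ contribute at least $20\tau$ to the test, so $U$ could not be closed. Hence $X\subseteq U$. If no class meeting $X$ is ever closed, then $X$ lies in the last two open classes, which are merged if $X$ meets both.

It remains to bound the time. Nothing is put in use in the first round, since the waiting weight is at most $\tau m'\le\tau q_0$. In a later round $q$, the edges carried over weigh at most $8\tau q$, and those newly put in use weigh at most $2\tau q$. Step 2 therefore creates at most $10\tau q/w$ unit edges. The floors and the ceiling can be found by repeated subtraction in $O(\tau q/w)$ steps.

Whenever step 2 is executed, the waiting edges weigh more than $\tau q-\tau$ in total, and each weighs at most $w$. If $q\ge8$, the next round puts in use a total weight greater than

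$$\tau q-\tau-\tau q/2\ge\tau q/4,$$

and hence at least $\tau q/(4w)$ edges. If $q=4$, at least that many edges are still waiting. Each edge is put in use at most once, so the numbers $\tau q/w$ sum to $O(m')$ over all executions of step 2.

The remaining work in a round is proportional to $q$ plus the number of edges in use. These are newly taken edges or edges with a unit copy in the preceding round. The procedure thus performs $O(m'+n')$ elementary and union–find operations in all. They take $O(m'+n'\log^*n)$ time [20]. □
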